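# Selective Inference in Propensity Score Analysis by Covariate Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ninomiya, Umezu and Takeuchi (2021) apply the Lasso to inverse-probability-weighted outcomes and give truncated normal intervals that asymptotically control the false coverage rate, for normal errors and a Lipschitz baseline function. We keep their selection step and replace the intervals. Conditioning on the selection tilts the sample exponentially, and the tilt can be estimated and removed by balancing the covariates across treatments.

We assume known propensity scores bounded away from zero, outcome densities with exponential tails, a regular design and a nondegeneracy condition. The last holds when the mean outcomes exceed a positive constant. If the causal effect is linear in $p\le n^{1/2-\varepsilon}$ covariates, our Wald intervals have conditional coverage error $O(pn^{-1/2+\varepsilon})$ and conditional expected length $O(n^{-1/2})$ in standardized units. Both bounds are uniform over selection events of probability at least $\exp(-cn/p)$. No noise is added, the errors may be non-normal and heteroscedastic, and the bounded baseline function is neither assumed smooth nor estimated.

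For fixed $p$ and i.i.d. bounded covariates, a variant handles all bounded measurable mean functions that satisfy nondegeneracy. For normal errors and a penalty of order $\sqrt n$, its limiting length matches a lower bound on the worst-case expected length of any interval that is valid given the Lasso model and signs.

## 1. Introduction

A confidence interval loses its guarantee when its target is chosen from the same data. Selective inference restores the guarantee by conditioning on the choice (Fithian et al. 2014; Lee et al. 2016). For the Lasso this leads to a truncated normal pivot, whose intervals typically have infinite expected length (Kivaranovic and Leeb 2021). The usual remedy is to add noise or withhold data at the selection stage, which changes the selected model.

In causal inference, the same question arises when one looks for variables that modify a treatment effect. Consider the simplest case,
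$$Y_i=T_i\,x_i'\beta+f(x_i)+\epsilon_i\qquad(1\le i\le n),$$
where the binary assignment $T_i$ has known propensity score $e_i$ and $f$ is unknown. Put $W_i=T_i/e_i-(1-T_i)/(1-e_i)$. The weighted outcome $U_i=W_iY_i$ has mean $x_i'\beta$, so variables can be selected by a Lasso regression of $U_i$ on $x_i$.

Ninomiya et al. (2021) developed selective inference for this procedure. Their main result, Theorem 2, states that the false coverage rate is asymptotically at most $\alpha$. It assumes normal errors with a common variance and does not let $p$ grow. It also imputes the mean outcomes by local averaging, for which $f$ is assumed Lipschitz. They leave non-normal errors and the length of the intervals as open problems.

We address both problems without changing the selection. The Lasso sees the data only through $\sum_ix_iU_i$. Given this sum, unit $i$ behaves as if its distribution had been multiplied by $\exp(t'x_iU_i)$ for an unknown $t$. This tilt also disturbs the covariate imbalance $\sum_ix_iW_i$, whose true mean is known to be zero. We can therefore estimate $t$ by solving
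$$\sum_{i=1}^n\exp(-t'x_iU_i)\,W_ix_i=0,$$
and refit by least squares with these weights.

For linear causal effects, under conditions (C1)–(C4) below, the resulting sandwich intervals improve on the earlier theorem in four ways.

- Their conditional coverage is $1-\alpha+O(pn^{-1/2+\varepsilon})$, so $p$ may grow almost as fast as $\sqrt n$.
- This holds for every selection event of probability at least $\exp(-cn/p)$. For fixed $p$, that includes exponentially rare events.
- Their conditional expected length is $O(n^{-1/2})$ in standardized units, on all these events.
- Normality, equal variances and smoothness of $f$ are not needed.

The conditions ask for uniform overlap, outcome densities with exponential tails and a regular design. They also ask that the imbalance responds to the tilt. The earlier theorem has no such nondegeneracy condition, but we show that one is needed for worst-case length $O(n^{-1/2})$ given the Lasso model and signs.

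Section 2 describes the model and earlier work. Section 3 derives the main theorem, which also quantifies the cost of a nonlinear effect. Section 4 treats cross-validation, arbitrary mean functions and the lower bound on length. Section 5 concludes.

## 2. Preparation

### 2.1 Causal inference model

There are $H$ treatments, and $T_i^{(h)}$ indicates that unit $i$ receives treatment $h$. We condition on the covariates $x_1,\dots,x_n\in\mathbb R^p$. The units are independent, and
$$Y_i=\sum_{h=1}^HT_i^{(h)}\{m_i^{(h)}+\epsilon_i^{(h)}\},\qquad m_i^{(h)}=\mu^{(h)}(x_i)+f(x_i).$$
The error $\epsilon_i^{(h)}$ has mean zero and is independent of $T_i^{(h)}$. Its distribution may vary with $i$ and $h$. The propensity scores $e_i^{(h)}=\mathrm P(T_i^{(h)}=1)$ are known functions of the covariates.

For a contrast with $\sum_hc^{(h)}=0$, let
$$W_i=\sum_h\frac{c^{(h)}T_i^{(h)}}{e_i^{(h)}},\qquad U_i=W_iY_i,\qquad\Delta_i=\mathrm EU_i=\sum_hc^{(h)}\mu^{(h)}(x_i).$$
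Thus $\Delta_i$ is the causal effect at $x_i$.

We write $\langle v\rangle=n^{-1}\sum_iv_i$ and drop the subscript $i$ inside the brackets. We put $\|v\|_r=\langle|v|^r\rangle^{1/r}$ and $\|v\|_\infty=\max_i|v_i|$. The symbol $|\cdot|$ denotes the Euclidean norm, the operator norm or the length of an interval. Finally, $G=\langle xx'\rangle$ and $|a|_G=(a'Ga)^{1/2}$.

### 2.2 Selective inference

The model $\hat M$ and signs $\hat s$ of Ninomiya et al. (2021) are those of the minimizer of
$$\frac12\sum_i(U_i-x_i'\beta)^2+\lambda\sum_j|\beta_j|.\tag{1}$$
They depend on the data only through the score
$$S=\langle Ux\rangle.$$
The same is true of the whole Lasso path, the elastic net and best subset selection of a given size. We allow any rule based on $S$.

The target $\beta_j^M$ is the coefficient of variable $j$ in the least-squares projection of $(\Delta_i)$ on the variables in $M$. It has the form
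$$\theta_a=a'\langle\Delta x\rangle,$$
where $a$ is column $j$ of $(G_{MM})^{-1}$, padded with zeros. We seek coverage $1-\alpha$ conditional on the selection. The false coverage rate (FCR) is the expected proportion of the intervals for $j\in\hat M$ that miss their targets, with $0/0=0$.

Several earlier methods address related problems.

- Zhao et al. (2022) apply the truncated normal pivot to effect modification after estimating nuisance regressions. Tian and Taylor (2017) and Tibshirani et al. (2018) justify that pivot for non-normal errors. These results do not remove the problem of length.
- Randomized selection and data carving give bounded intervals (Tian and Taylor 2018; Kivaranovic and Leeb 2020; Rasines and Young 2023). They can also accommodate events of vanishing probability (Tian and Taylor 2018; Panigrahi 2023).
- Closest to our setting, Bakshi et al. (2024) obtain bounded, uniformly asymptotically valid intervals for moderated effects by adding Gaussian noise to the Lasso objective. Perry et al. (2026) obtain Wald intervals by adding noise to the score, with $p$ fixed and the selection probability bounded away from zero.

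Our ingredients have classical sources. The link between conditioning on a sum and tilting underlies saddlepoint methods and conditional limit theorems (Daniels 1954; Diaconis and Freedman 1988). Katsevich (2025) proves saddlepoint and local limit approximations when $p^2/n\to0$. Exponential balancing weights are due to Hainmueller (2012), among others. Estimating an outcome-dependent weight from auxiliary variables is an idea from nonignorable nonresponse (Kott and Chang 2010; Shao and Wang 2016). Our contribution is to use the known assignment mechanism to identify the tilt caused by model selection, and to prove conditional guarantees for the resulting intervals.

## 3. Main result

### 3.1 Construction and conditions

Choose non-random numbers $g_i^{(h)}$ and put
$$B_i=\sum_hc^{(h)}g_i^{(h)}\bigl(T_i^{(h)}/e_i^{(h)}-1\bigr).$$
This is the augmentation term of Robins et al. (1994), and $\mathrm EB_i=0$. Choose also regressors $z_i\in\mathbb R^d$ for the causal effect. The matrices with rows $x_i'$ and $z_i'$ must have full column rank, and their column spaces must satisfy $\mathcal X\subset\mathcal Z$. The default choice is $g_i^{(h)}=1$, which gives $B_i=W_i$, and $z_i=x_i$.

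Let $w_i(t)=\exp(-t'x_iU_i)$, and let $\hat t$ be the root of
$$F(t):=\langle w(t)Bx\rangle=0\tag{2}$$
with the smallest $|t|_G$. With $\hat w_i=w_i(\hat t)$, define
$$\hat\gamma=\langle\hat wzz'\rangle^{-1}\langle\hat wUz\rangle,\qquad\hat\theta_a=a'\langle xz'\rangle\hat\gamma.\tag{3}$$
The sandwich standard deviation for (2) and (3) is $\hat\sigma_a=\|\hat\psi\|_2$, where
$$\hat\psi_i=\hat w_i(\hat\ell_i\hat R_i-\hat k'x_iB_i),\qquad\hat R_i=U_i-z_i'\hat\gamma,$$
$$\hat\ell_i=z_i'\langle\hat wzz'\rangle^{-1}\langle zx'\rangle a,\qquad\hat k=\langle\hat wBUxx'\rangle^{-1}\langle\hat w\hat\ell\hat RUx\rangle.$$
Let $\Phi$ be the standard normal distribution function and $q=\Phi^{-1}(1-\alpha/2)$. Our interval is
$$\mathcal I_a=\bigl[\hat\theta_a-q\hat\sigma_a/\sqrt n,\ \hat\theta_a+q\hat\sigma_a/\sqrt n\bigr].\tag{4}$$
If one of these quantities is undefined, or if $\hat\sigma_a>\sqrt n|a|_G$, we set $\mathcal I_a=\emptyset$ and count this as a failure to cover.

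Define
$$J_0=\langle\mathrm E(BU)xx'\rangle,\qquad\Sigma=\langle\mathrm{Var}(U)xx'\rangle,\qquad\Omega=\langle\mathrm E(B^2)xx'\rangle,$$
$$\nu_a^2=a'(\Sigma J_0^{-1}\Omega J_0^{-1}\Sigma-\Sigma)a,$$
$$\rho=\min\{\|\Delta-v\|_2:\ v\in\mathcal Z,\ \|v\|_\infty\le\|\Delta\|_\infty\}.$$
The approximation error $\rho$ does not involve $f$, and it vanishes for a linear causal effect. We fix $K\ge1$ and $\varepsilon\in(0,1/2)$ and assume the following.

**(C1)** $H\le K$, $e_i^{(h)}\ge1/K$ and $1/K\le|c^{(h)}|\le K$. Given $T_i^{(h)}=1$, the outcome $Y_i$ has a density bounded by $Ke^{-|y|/K}$.

**(C2)** Every $v\in\mathcal X$ satisfies $\|v\|_4\le K\|v\|_2$ and $\|v\|_\infty\le K\sqrt p\,\|v\|_2$. Every $v\in\mathcal Z$ satisfies the same bounds with $K\log n$ in place of $K$.

**(C3)** $|g_i^{(h)}|\le K$, and the eigenvalues of $G^{-1/2}J_0G^{-1/2}$ are at least $1/K$ in absolute value.

**(C4)** $p\le n^{1/2-\varepsilon}$ and $\rho\sqrt p\le1$.

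The density bound in (C1) covers normal errors with bounded means. For the default choice, $\mathrm E(B_iU_i)=\sum_h(c^{(h)})^2m_i^{(h)}/e_i^{(h)}$. Hence (C3) holds whenever the mean outcomes exceed a positive constant.

We use the following conventions in the derivation.

- The construction is invariant under changes of basis. We may thus assume that $G=I_p$, $\langle zz'\rangle=I_d$, $|a|=1$, and that $x_i$ is a subvector of $z_i$. Then (C2) gives $|x_i|\le K\sqrt p$ and $d\le K^2p\log^2n$.
- The positive constants $c$ and $C$ depend only on $K$ and may change from line to line. We take $n$ large in terms of $K$ and $\varepsilon$.
- For a small $\kappa>0$, we put $\tau=\kappa/\sqrt p$, $\eta=\sqrt{p/n}$ and $\delta=p/\sqrt n$.
- The relation $u\lesssim v$ means $|u|\le n^{C\kappa}v$, so it absorbs powers of $\log n$. Only finitely many such exponents occur, and we choose $\kappa=\kappa(K,\varepsilon)$ so that all are at most $\varepsilon/2$. In particular, anything $\lesssim\delta$ tends to zero.

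### 3.2 Distribution given the score

For $|t|\le\tau$, let $\mathrm P_t$ have density proportional to $\exp(nt'S)$ with respect to $\mathrm P$. The units remain independent under $\mathrm P_t$. The conditional law given $S$ is the same under $\mathrm P_t$ and $\mathrm P$.

Write $w_i=w_i(t)$ and $\bar w_i=1/\mathrm E\exp(t'x_iU_i)$. Since $|t'x_i|\le K\kappa$, for any integrable function $\xi_i$ of unit $i$ we have
$$\mathrm E_t(w_i\xi_i)=\bar w_i\,\mathrm E\xi_i,\qquad|\bar w_i-1|\le C|t'x_i|\le1/2.\tag{5}$$
Under $\mathrm P_t$, the density of $U_i$ given its treatment is at most $Ce^{-|u|/C}$. Therefore $\Sigma_t=n\mathrm{Var}_t(S)$ has eigenvalues in $[c,C]$. Put
$$S^*=\sqrt n\,\Sigma_t^{-1/2}(S-\mathrm E_tS),\qquad\mathrm P^y=\mathrm P_t(\,\cdot\mid S^*=y).$$
Our first task is to transfer concentration and asymptotic normality from $\mathrm P_t$ to $\mathrm P^y$.

We need three disjoint sets $\mathcal N_1,\mathcal N_2,\mathcal N_3$ of $p$ units, each having a covariate matrix with squared determinant at least $2^{-p}$. They can be chosen successively. Indeed, after at most $2p$ units are removed, the remaining sum of $x_ix_i'$ is at least $(n-2K^2p^2)I_p\succeq nI_p/2$. By the Cauchy–Binet formula, its determinant is a sum of at most $n^p$ squared $p\times p$ minors, so one of these is at least $2^{-p}$.

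Let $\xi_i$ be functions of the individual units such that
$$\mathrm E_t\xi_i=0,\quad\langle\mathrm E_t\xi^2\rangle=1,\quad\langle\mathrm E_t\xi^4\rangle\le(\log n)^C,\quad\mathrm{Cov}_t(\langle\xi\rangle,S)=0.\tag{6}$$
Set $\zeta_i=(\xi_i,\,(U_i-\mathrm E_tU_i)x_i'\Sigma_t^{-1/2})'$. Then $\langle\mathrm E_t\zeta\zeta'\rangle=I_{p+1}$. By (C2), $\langle\mathrm E_t(\omega'\zeta)^4\rangle\le\Gamma|\omega|^4$ for all $\omega$, with $\Gamma=(\log n)^C$.

For $\omega=(u,v)\in\mathbb R\times\mathbb R^p$, let $\phi_i(\omega)=\mathrm E_t\exp(\mathrm i\omega'\zeta_i/\sqrt n)$ and $\phi=\prod_i\phi_i$. We claim that, for a small constant $c_1$,
$$\int\bigl|\phi(u,v)-e^{-(u^2+|v|^2)/2}\bigr|\,dv\lesssim(2\pi)^{p/2}\delta\qquad\text{if }|u|\le u_0:=c_1\sqrt n/\Gamma^2.\tag{7}$$
For $u=0$, the variables $\xi_i$ play no role. We split the integral at the radii $\Lambda_1=\sqrt p\log n$ and $\Lambda_2=\sqrt n/(3\Gamma)$. Put $\varsigma_i=\mathrm E_t(\omega'\zeta_i)^2/n$, so that $\sum_i\varsigma_i=|\omega|^2$ and $\sum_i\varsigma_i^2\le\Gamma|\omega|^4/n$.

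*The region $|\omega|\le\Lambda_1$.* Here $\Gamma\Lambda_1^4/n\lesssim\delta^2$, so $|\phi_i-1|\le\varsigma_i/2\le1/2$. Using $\log\phi_i=\phi_i-1+O(\varsigma_i^2)$ and expanding $\phi_i$ to third order gives
$$\phi(\omega)=\exp\{-|\omega|^2/2-\mathrm iA(\omega)+O(\Gamma\Lambda_1^4/n)\},\qquad A(\omega)=\frac{\langle\mathrm E_t(\omega'\zeta)^3\rangle}{6\sqrt n}.$$
The function $A$ is real and odd, and $|\nabla A|\le\Gamma|\omega|^2/\sqrt n$ by the Cauchy–Schwarz inequality. The integrand in (7) is thus at most
$$e^{-|\omega|^2/2}\bigl\{|A(0,v)|+|u|\Gamma\Lambda_1^2/\sqrt n+C\Gamma\Lambda_1^4/n\bigr\}.$$
For a standard normal vector $v$, the Gaussian Poincaré inequality gives
$$\mathrm EA(0,v)^2\le\mathrm E|\nabla A(0,v)|^2\le3\Gamma^2\delta^2.$$
Since $|u|e^{-u^2/2}\le1$, this region contributes $\lesssim(2\pi)^{p/2}\delta$.

*The region $\Lambda_1<|\omega|\le\Lambda_2$.* Symmetrization gives
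$$|\phi_i|^2\le1-\varsigma_i+\tfrac43n^{-3/2}\mathrm E_t|\omega'\zeta_i|^3.$$
The cubic terms sum to at most $4|\omega|^2/9$, and each $\varsigma_i$ is at most $|\omega|^2/18$. Hence $\prod_i|\phi_i|\le e^{-|\omega|^2/4}$, even if one factor is omitted. The integral of this bound over $\{v:|\omega|>\Lambda_1\}$ is at most $e^{-\Lambda_1^2/8}(8\pi)^{p/2}\le1/n$. This also disposes of the Gaussian term outside the first region.

*The region $|\omega|>\Lambda_2$.* Now $|v|\ge\Lambda_2/2$. By (C2) and the Paley–Zygmund inequality, at least $cn$ of the numbers $\upsilon_i=v'\Sigma_t^{-1/2}x_i/\sqrt n$ satisfy $|\upsilon_i|\ge c/\Gamma$. Moreover,
$$|\mathrm E_te^{\mathrm i\upsilon U_i}|\le1-c\min(\upsilon^2,1).$$
To see this, write the left side as $\mathrm E_t\cos(\upsilon U_i-\vartheta)$ for some $\vartheta$. By the density bound, with probability at least $1/2$ the argument is at distance at least $c\min(|\upsilon|,1)$ from $2\pi\mathbb Z$.

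We also have $|\phi_i(u,v)|\le|\phi_i(0,v)|+|u|\,\mathrm E_t|\xi_i|/\sqrt n$. So any product of the $|\phi_i|$ that omits at most $2p+1$ factors is bounded by
$$\exp(-cn/\Gamma^2+|u|\sqrt n)\le\exp\{-cn/(2\Gamma^2)\}.$$

As a function of $\upsilon_i$, the factor $\phi_i$ is the Fourier transform of a function dominated by the density of $U_i-\mathrm E_tU_i$. Its $L^2$ norm is at most $C$ by Plancherel's theorem. Take any two of the sets $\mathcal N_j$. By the Cauchy–Schwarz inequality and a linear change of variables, the product of their $2p$ factors has integral at most $(Cn)^{p/2}$ in absolute value. The third region therefore contributes at most $1/n$, again even if one factor is omitted. This proves (7).

Let $\varphi$ be the density of $S^*$. Fourier inversion in $v$ shows that, for almost every $y$ and all $|u|\le u_0$,
$$(2\pi)^{p/2}\varphi(y)\,\mathrm E^ye^{\mathrm iu\sqrt n\langle\xi\rangle}-e^{-(u^2+|y|^2)/2}\lesssim\delta.\tag{8}$$
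In particular, $\varphi(y)\ge(2\pi)^{-p/2}/2$ for $|y|\le1$. We draw three conclusions for such $y$.

First, the estimates with one factor omitted show that the density of $S^*$ given any one unit is at most $C(2\pi)^{-p/2}$. By Bayes' formula, the $\mathrm P^y$-law of that unit is at most $C$ times its $\mathrm P_t$-law.

Second, the density of $S^*$ given all units outside $\mathcal N_j$ is at most $(Cn)^{p/2}$. An event determined by those units therefore has $\mathrm P^y$-probability at most $n^p$ times its $\mathrm P_t$-probability. Any sum over the units splits into a part over $\mathcal N_1$, which avoids $\mathcal N_2$, and a part that avoids $\mathcal N_1$. For bounded summands, Hoeffding's inequality under $\mathrm P_t$ applies to each part.

Third, (8) shows that the $\mathrm P^y$-characteristic function of $\sqrt n\langle\xi\rangle$ differs from $e^{-u^2/2}$ by some $\mathrm{err}(u)\lesssim\delta$. Esseen's inequality (Feller 1971, Section XVI.3) bounds the Kolmogorov distance to $\Phi$ by
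$$\frac1\pi\int_{-u_0}^{u_0}\frac{|\mathrm{err}(u)|}{|u|}\,du+\frac C{u_0}.$$
On $|u|\le n^{-2}$ we use $|\mathrm{err}(u)|\le C\sqrt n|u|$, which follows from the first conclusion. The rest of the integral costs only a factor $C\log n$. We have proved the following.

**Lemma 1.** *Let $|t|\le\tau$, and let each $\xi_i$ be a function of unit $i$. For almost every $y$ with $|y|\le1$:*

*(a) If $\xi_i\ge0$, then $\mathrm E^y\xi_i\le C\,\mathrm E_t\xi_i$.*

*(b) If $|\xi_i|\le\bar\xi_i$ for constants $\bar\xi_i$, then for all $u>0$,*
$$\mathrm P^y\bigl(|\langle\xi-\mathrm E_t\xi\rangle|>2u\|\bar\xi\|_2/\sqrt n\bigr)\le4n^pe^{-u^2/2}.$$

*(c) Under (6), $\sup_u|\mathrm P^y(\sqrt n\langle\xi\rangle\le u)-\Phi(u)|\lesssim\delta$.*

### 3.3 The estimator given the score

We keep $t$ and $y$ fixed and put $\chi=\rho(\sqrt p+\sqrt n|t|)$. For a linear effect, $\chi=0$.

*Population quantities.* Define $\gamma$ and $r_i=\Delta_i-z_i'\gamma$ by $\langle\bar wrz\rangle=0$, and let $R_i=U_i-z_i'\gamma$. The weights $\bar w_i$ lie in $[1/2,3/2]$, so $\|r\|_2\le2\rho$. The vector $(z_i'\gamma)$ is then within $3\rho$ of the minimizer defining $\rho$, in the norm $\|\cdot\|_2$. By (C2) and (C4), it follows that $\|r\|_\infty\le C\log n$.

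Since $\mathcal X\subset\mathcal Z$, Hölder's inequality and (5) give
$$|\theta_a-a'\langle xz'\rangle\gamma|=|\langle(1-\bar w)(a'x)r\rangle|\le C|t|\rho.\tag{9}$$

Let $\ell_i=z_i'b$ with $b=\langle\bar wzz'\rangle^{-1}\langle zx'\rangle a$. For all $v\in\mathcal Z$,
$$\langle\bar w(\ell-a'x)v\rangle=\langle(1-\bar w)(a'x)v\rangle.$$
Taking $v=\ell-a'x$ yields $\|\ell-a'x\|_2\le C|t|$. Consequently,
$$\tfrac12\le\|\ell\|_2\le2,\qquad\|\ell\|_\infty\le C(\sqrt p+\sqrt n|t|),\qquad\|\ell r\|_2\le C\min(\chi,\log n).\tag{10}$$

The matrix $J=\langle\bar w\,\mathrm E(BU)xx'\rangle$ is within $C\sqrt p|t|\le C\kappa$ of $J_0$, so $|J^{-1}|\le2K$. Define
$$k=J^{-1}\langle\bar w\ell\{\mathrm{Var}(U)+\Delta r\}x\rangle,\qquad\psi_i=w_i(\ell_iR_i-k'x_iB_i).$$
Then $|k-J_0^{-1}\Sigma a|\le C(\sqrt p|t|+\|\ell r\|_2)$, and in particular $|k|\le C\log n$. Because $\mathrm EB_i=0$ and $\mathrm E(R_iU_i)=\mathrm{Var}(U_i)+\Delta_ir_i$, identity (5) gives
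$$\mathrm E_t\psi_i=\bar w_i\ell_ir_i,\qquad\langle\mathrm E_t\psi\rangle=0,\qquad\langle\mathrm E_t(\psi U)x\rangle=0.\tag{11}$$

Let $\sigma_a^2=\langle\mathrm E_t\psi^2\rangle$. Given the treatment of unit $i$, the variable $\psi_i/w_i$ equals $\ell_iU_i$ minus a constant. The conditional density bound for $U_i$ therefore gives $\mathrm E_t\psi_i^2\ge c\ell_i^2$, and so $\sigma_a\ge c$. Furthermore,
$$\sigma_a^2=\langle\mathrm E\{\bar ww(\ell R-k'xB)^2\}\rangle,\qquad\nu_a^2=\langle\mathrm E\{a'x(U-\Delta)-a'\Sigma J_0^{-1}xB\}^2\rangle.$$
Since $R=U-\Delta+r$, the triangle inequality in $L^2$ gives
$$\nu_a\le C,\qquad|\sigma_a-\nu_a|\le C(\sqrt p|t|+\|\ell r\|_2).\tag{12}$$

*Concentration.* Choose $C_1$, depending only on $K$, so that $\mathrm P_t(|U_i|>C_1\log n)\le n^{-8}$. Let $\xi$ range over
$$w,\quad wB,\quad wR,\quad wBU,\quad wRU,\quad w^2B^2,\quad w^2BR,\quad w^2R^2,\quad w(t^*)BU,$$
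where $t^*$ runs through an $n^{-2}$-net of the ball $|t^*|\le2\tau$. In every case $\mathrm E_t\xi_i^2\lesssim1$, and $\xi_i\lesssim1$ on $\{|U_i|\le C_1\log n\}$. Truncation to this event changes the mean by $\lesssim n^{-4}$.

Apply Lemma 1(b), with $u=\sqrt d\log n$, to the truncated variables $\xi_i\,v'z_i$ and $\xi_i(v'z_i)^2$. Here $v$ runs through a $1/4$-net of the unit sphere of $\mathbb R^d$. By (C2), the bounds satisfy $\|\bar\xi\|_2\lesssim1$, and there are at most $n^{Cd}$ events in all. Together with Lemma 1(a), this gives an event $\mathcal G$ with $\mathrm P^y(\mathcal G)\ge1-n^{-2}$ on which
$$\|U\|_\infty\le C_1\log n,\qquad|\langle(\xi-\mathrm E_t\xi)z\rangle|+|\langle(\xi-\mathrm E_t\xi)zz'\rangle|\lesssim\eta.\tag{13}$$
This event does not depend on $a$. The next two steps take place on it.

*The root.* The derivative of $-F$ at $t^*$ is $\hat J(t^*)=\langle w(t^*)BUxx'\rangle$. On the ball $|t^*|\le2\tau$ it has Lipschitz constant $\lesssim\sqrt p$, and its $\mathrm P_t$-mean is within $C\kappa$ of $J_0$. Hence (13) implies $|\hat J(t^*)-J_0|\le1/(2K)$ throughout the ball.

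The map $t^*\mapsto t^*+J_0^{-1}F(t^*)$ is thus $1/2$-Lipschitz there. By (5), $\mathrm E_tF(t)=0$, so $F(t)\lesssim\eta$ and $2K|F(t)|\le\tau$. The map sends the ball of radius $2K|F(t)|$ around $t$ into itself. It follows that $F$ has exactly one root in $|t^*|\le2\tau$. This root is $\hat t$, and $\hat t-t\lesssim\eta$.

*Linearization.* Put $\vartheta_i=x_i'(\hat t-t)$. Then
$$\|\vartheta\|_4\lesssim\eta,\qquad\|\vartheta\|_\infty\lesssim\delta,\qquad\hat w_i-w_i(1-\vartheta_iU_i)\lesssim\vartheta_i^2.$$
From (13), (C2) and Hölder's inequality,
$$|\langle(\hat w-\bar w)zz'\rangle|+|\hat J(\hat t)-J|+|\langle\hat wRz\rangle|\lesssim\eta.$$
So all the inverses in Section 3.1 exist, $\hat\gamma-\gamma\lesssim\eta$, and $\|\hat\ell-\ell\|_2\lesssim\eta$. Equations (2) and (3) give the exact identity
$$b'\langle\hat wzz'\rangle(\hat\gamma-\gamma)=\langle\hat w(\ell R-k'xB)\rangle.$$
Up to errors $\lesssim\eta^2$, the left side is $a'\langle xz'\rangle(\hat\gamma-\gamma)$ and the right side is $\langle\psi\rangle-(\hat t-t)'\langle\psi Ux\rangle$. For the right side we used
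$$\langle\vartheta^2(|\ell|+|k'x|)\rangle\le\|\vartheta\|_4^2(\|\ell\|_2+|k|).$$
By (11) and (13), $\langle\psi Ux\rangle\lesssim\eta$. Combining this with (9), we obtain
$$\bigl|\sqrt n(\hat\theta_a-\theta_a)-\sqrt n\langle\psi\rangle\bigr|\le C\chi+n^{C\kappa}\delta.\tag{14}$$

For the standard deviation, note that $\|\hat R-R\|_4\lesssim\eta$ and $\|\hat R-R\|_\infty\lesssim\delta$. Thus $\hat w_i\lesssim1$ and $\hat R_i\lesssim1$, and
$$\|\hat w\hat\ell\hat R-w\ell R\|_2\lesssim\|\hat\ell-\ell\|_2+\|\ell\|_4(\|\vartheta\|_4+\|\hat R-R\|_4)\lesssim\eta.$$
With (13), this gives $\hat k-k\lesssim\eta$ and then $\|\hat\psi-\psi\|_2\lesssim\eta$. Also $\langle\psi^2\rangle-\sigma_a^2\lesssim\eta$ by (13). Hence
$$\hat\sigma_a-\sigma_a\lesssim\eta.\tag{15}$$
By (10) and (12), $\hat\sigma_a\le C\log n\le\sqrt n$, so the interval is not empty.

*Normal approximation.* We may suppose that $\chi$ is less than a small constant, since otherwise an error bound $C\chi$ is trivial. By (11), under $\mathrm P_t$ the variable $\sqrt n\langle\psi\rangle$ has mean zero and variance $\sigma_a^2-\|\bar w\ell r\|_2^2$. Its covariance with $S^*$ is
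$$\varpi=-\Sigma_t^{-1/2}\langle\bar w\ell r\,\mathrm E_t(U)\,x\rangle,\qquad|\varpi|\le C\chi.$$
Therefore $\sqrt n\langle\psi\rangle-\varpi'S^*$ is uncorrelated with $S$ and has variance $\sigma_a^2-O(\chi^2)\ge c$.

After centring and scaling, its summands satisfy (6). The fourth-moment bound follows from (C2) and
$$\mathrm E_t\psi_i^4\le C\{\ell_i^4\log^4n+(k'x_i)^4\}.$$
Under $\mathrm P^y$ we have $|\varpi'S^*|\le C\chi$. Lemma 1(c) now shows that $\sqrt n\langle\psi\rangle/\sigma_a$ is within $C\chi+n^{C\kappa}\delta$ of $\Phi$ in Kolmogorov distance.

We apply this to a countable dense set of unit vectors $a$. As $\psi$ is linear in $a$, the bound extends to all unit vectors with one exceptional null set of $y$. Equations (12), (14) and (15) then yield the next lemma.

**Lemma 2.** *Let $|t|\le\tau$. For almost every $y$ with $|y|\le1$, there is an event $\mathcal G$ with $\mathrm P^y(\mathcal G)\ge1-n^{-2}$ such that the following holds for every unit vector $a$. On $\mathcal G$, the interval $\mathcal I_a$ is given by (4), and*
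$$|\hat\sigma_a-\nu_a|\le C(\sqrt p|t|+\chi)+n^\varepsilon\delta.$$
*Moreover,*
$$\sup_u\bigl|\mathrm P^y\{\mathcal G,\ \sqrt n(\hat\theta_a-\theta_a)\le u\hat\sigma_a\}-\Phi(u)\bigr|\le C\chi+n^\varepsilon\delta.$$

For a linear effect, the second bound does not depend on $t$. This is because (2) and (3) are exactly unbiased under every tilted law, and it is what allows rare events.

### 3.4 Coverage and length

It remains to match $t$ to the observed score. The function $\Psi(t)=\langle\log\mathrm E\exp(t'xU)\rangle$ has gradient $\mathrm E_tS$ and Hessian $\Sigma_t$. On $|t|\le\tau$, therefore,
$$\Psi(t)-t's\ge c|t|^2-|t|\,|s-\mathrm ES|.$$
If $|s-\mathrm ES|\le c\tau$, the left side has an interior minimizer $t(s)$. It satisfies $\mathrm E_{t(s)}S=s$ and $|t(s)|\le C|s-\mathrm ES|$.

We use Lemma 2 only for rational $t$, so that its null sets can be combined. For each $s$, we take $t$ close enough to $t(s)$ that the corresponding $y$ has $|y|\le1$. Put $\Xi=\sqrt n|S-\mathrm ES|$ and $u_1=c\kappa\sqrt{n/p}$. Almost surely on $\{\Xi\le u_1\}$,
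$$\text{Lemma 2 holds for }\mathrm P(\,\cdot\mid S)\text{ with }\sqrt n|t|\le C(1+\Xi).\tag{16}$$

Since $\Sigma_t\preceq CI_p$, Chernoff's bound over a $1/2$-net of the sphere gives
$$\mathrm P(\Xi>u)\le5^pe^{-cu^2}\qquad(0\le u\le u_1).$$
By (C4), $\mathrm P(\Xi>u_1)\le\exp(-2c_0n/p)$ for some $c_0=c_0(K,\varepsilon)>0$. If an event $\mathcal E$ has probability $e^{-L}$ with $L\le c_0n/p$, it follows that
$$\mathrm P(\Xi>u_1\mid\mathcal E)\le n^{-2},$$
$$\mathrm E(\Xi1_{\{\Xi\le u_1\}}\mid\mathcal E)\le\int_0^\infty\min(1,5^pe^{L-cu^2})\,du\le C\sqrt{p+L}.$$

When $\mathcal E$ is determined by $S$, we integrate (16) over $\mathcal E$. The exceptional events contribute $O(n^{-3/2})$ to the scaled length, because $|\mathcal I_a|\le2q$ always. For the FCR, we average (16) over $j\in\hat M$ and integrate over the whole space. Returning to the original coordinates proves our main theorem.

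**Theorem 1.** *Assume (C1)–(C4). There are constants $c_0,C_0>0$, depending only on $K$, $\varepsilon$ and $\alpha$, such that the following holds for $n\ge C_0$. Let $a=a(S)\ne0$ be any measurable choice of target. Let $\mathcal E$ be any event determined by $S$ with*
$$L:=\log\{1/\mathrm P(\mathcal E)\}\le c_0n/p,$$
*and put $\mathcal R(L)=pn^{-1/2+\varepsilon}+\rho\sqrt{p+L}$. Then*
$$\bigl|\mathrm P(\theta_a\in\mathcal I_a\mid\mathcal E)-(1-\alpha)\bigr|\le C_0\mathcal R(L)$$
*and*
$$\mathrm E\left(\frac{\bigl|\sqrt n\,|\mathcal I_a|-2q\nu_a\bigr|}{|a|_G}\ \middle|\ \mathcal E\right)\le C_0\bigl\{\mathcal R(L)+\sqrt{pL/n}\bigr\},\qquad\nu_a\le C_0|a|_G.$$
*For every selection rule $\hat M$ based on $S$,*
$$\bigl|\mathrm{FCR}-\alpha\,\mathrm P(\hat M\ne\emptyset)\bigr|\le C_0\mathcal R(0).$$

For a linear effect and $p\le n^{1/2-2\varepsilon}$, the coverage error is $O(n^{-\varepsilon})$, uniformly over all Lasso models and signs that meet the probability bound. Those that do not meet it have total probability at most $3^pe^{-c_0n/p}$. The interval requires no description of the selection event.

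**Remark.** At $t=0$ and $\rho=0$, the expansion (14) is that of $a'(S-\Sigma J_0^{-1}\langle Bx\rangle)$, an unbiased statistic that is uncorrelated with $S$. This parallels the decomposition of Tian and Taylor (2018) and Rasines and Young (2023), with the randomness of the assignments in place of added noise.

## 4. Extension

### 4.1 Case of cross-validation

Suppose that $\lambda$ in (1) is chosen by cross-validating the squared error of $U_i$ over fixed folds. Apart from the term $\sum_iU_i^2$, which does not involve $\lambda$, the criterion depends only on the scores of the folds.

Replace $x_i$ by its interactions with the fold indicators. The selected model is then a function of the enlarged score, and $\beta_j^M$ still has the form $\theta_a$. Theorem 1 applies whenever the enlarged design satisfies (C1)–(C4).

### 4.2 Case of arbitrary mean functions

For fixed $p$, we can choose $g$ and $\mathcal Z$ from the data. This removes the need for a linear effect or positive mean outcomes. Let the units, including their covariates $X_i$, be i.i.d. Suppose that $X$ is bounded, $\mathrm E(XX')$ is nonsingular, and (C1) holds given the covariates. Define
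$$\Sigma_0=\mathrm E\{\mathrm{Var}(U\mid T,X)XX'\},\qquad D=\mathrm E[\mathrm{Var}\{\mathrm E(U\mid T,X)\mid X\}XX'],$$
and assume that $D$ is nonsingular.

For two treatments with contrast $(-1,1)$, the variance inside $D$ is
$$\frac{(e^{(1)}m^{(2)}+e^{(2)}m^{(1)})^2}{e^{(1)}e^{(2)}}.$$
If $X$ has a density, the assumption fails only when this expression vanishes almost surely.

The selection still uses all $n$ units. For the interval, we estimate $g$ from the first $n_0=\lceil n^{1/3}\rceil$ units and compute (4) from the others.

To choose $g$, take dyadic partitions of a cube containing the support of $X$, with a number of cells that tends to infinity and is at most $\log n_0$. Let $g^{(h)}$ be the cell average of $T^{(h)}Y/e^{(h)}$ over the first $n_0$ units. Set it to zero on cells containing fewer than $\sqrt{n_0}$ of them.

The cells set to zero have total probability $o_{\mathrm P}(1)$. By Chebyshev's inequality and a union bound, the other averages differ uniformly by $o_{\mathrm P}(1)$ from the cell means of $m^{(h)}$. Hence $g$ is bounded by a constant with probability tending to one. By martingale convergence, $\|g^{(h)}-m^{(h)}\|_2\to0$ in probability on the remaining units.

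When $g=m$, we have $B=\mathrm E(U\mid T,X)-\Delta$. It follows that $J_0\to D$, $\Omega\to D$ and $\Sigma\to\Sigma_0+D$ in probability.

To choose $\mathcal Z$, let $\mathcal Z_l$ be spanned by $\mathcal X$ and the indicators of the dyadic cells of level $l$. Use the largest $l\le\log n$ for which $\|v\|_\infty\le(\log n)\|v\|_2$ on $\mathcal Z_l$, or use $\mathcal X$ if there is none.

Each fixed $l$ eventually qualifies, because it corresponds to a finite-dimensional space of bounded functions whose empirical Gram matrix converges, and the limit is nonsingular once functions that vanish almost surely are discarded. The spaces are nested, and the empirical cell averages of $\Delta$ are admissible in the definition of $\rho$. Martingale convergence therefore gives $\rho\to0$.

Now condition on all covariates and the first $n_0$ units. With probability tending to one, the other units satisfy (C1)–(C4) for a fixed $K$. Their score is an invertible affine function of the full score $S$, and their target $\theta_a$ differs from $\beta_j^M$ by $O(n_0/n)=o(n^{-1/2})$. Applying (16) with $\Xi=O_{\mathrm P}(1)$ and averaging over the first $n_0$ units gives the following.

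**Theorem 2.** *Under the assumptions of this subsection, let $\mathcal I_j^M$ be the interval for $\beta_j^M$ constructed above. For every $M$ and $j\in M$, in probability,*
$$\mathrm P(\beta_j^M\in\mathcal I_j^M\mid S,X_1,\dots,X_n)\to1-\alpha,\qquad\sqrt n\,|\mathcal I_j^M|\to2q\nu_*.$$
*Here*
$$\nu_*^2=a'(\Sigma_0+\Sigma_0D^{-1}\Sigma_0)a,\tag{17}$$
*and $a$ is the limit of the vector that defines $\beta_j^M$. In particular, $\limsup_n\mathrm{FCR}\le\alpha$ for every rule based on $S$ and the covariates.*

The mean functions need only be bounded and measurable here. For comparison, the unadjusted estimator $a'S$ has asymptotic variance $a'(\Sigma_0+D)a$ given the covariates. When $D\succ\Sigma_0$, our selective interval is therefore asymptotically shorter than the Wald interval based on $a'S$ that ignores selection.

### 4.3 Case of normal errors: a lower bound on length

We now show that (17) cannot be improved in the worst case, even by an interval designed for one Lasso event.

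Let $p$ be fixed, let the $x_i$ and $f(x_i)$ be non-random and bounded, and let the errors be $\mathrm N(0,\sigma^2)$. Retain the bounds on $H$, $e_i^{(h)}$ and $c^{(h)}$ in (C1). For $b\in\mathbb R^p$, let $\mathbb P_b$ be the model with
$$\mu^{(h)}(x_i)=\frac{\sigma^2c^{(h)}x_i'b}{e_i^{(h)}\sqrt n}.$$
Assume that $G$ has a nonsingular limit and that $\lambda/\sqrt n\to\lambda_0\in(0,\infty)$. Assume also that
$$\sigma^2\langle\mathrm E(W^2)xx'\rangle\to\Sigma_0,\qquad\langle f^2\,\mathrm E(W^2)xx'\rangle\to D.$$
Write $\Sigma=\Sigma_0+D$. Fix $M$, $s$ and $j\in M$, let $a$ be as in Theorem 2, and put $\mathcal E_n=\{\hat M=M,\hat s=s\}$. Consider any intervals $\mathcal J_n$ such that
$$\liminf_n\mathbb P_b(\beta_j^M\in\mathcal J_n\mid\mathcal E_n)\ge1-\alpha\quad\text{for every }b,\tag{18}$$
and define
$$\mathcal L=\sup_b\limsup_n\mathbb E_b(\sqrt n|\mathcal J_n|\mid\mathcal E_n).$$

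Let $N_n=\sqrt n\langle W(Y-f)x\rangle$. Then
$$d\mathbb P_b/d\mathbb P_0=\exp\{b'N_n-\sigma^2\langle W^2(b'x)^2\rangle/2\}.$$
Under $\mathbb P_0$, the quadratic term tends to $b'\Sigma_0b/2$ in probability, and $N_n$ has exponential moments of every order bounded in $n$. Also $(N_n,\sqrt nS)$ converges in distribution to a centred normal pair $(N,Q)$ with
$$\mathrm{Var}(N)=\mathrm{Cov}(N,Q)=\Sigma_0,\qquad\mathrm{Var}(Q)=\Sigma.$$

By the Karush–Kuhn–Tucker conditions, $\mathcal E_n$ is the event that
$$\sqrt nS=G_{\cdot M}u+(\lambda/\sqrt n)(s',v')'$$
for some $u$ with signs $s$ and some $v\in[-1,1]^{p-|M|}$, where the coordinates in $M$ are listed first. The affine maps in $(u,v)$ converge to an invertible one. Thus the region converges to a polyhedron $\mathcal C$ with nonempty interior and a vertex $y_0$. Choose a vector $\upsilon$ such that $\upsilon'(y-y_0)\ge|y-y_0|$ on $\mathcal C$.

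Take $h$ with $a'\Sigma_0h=1$, and numbers $A,\Theta,\omega>0$. We consider the parameters
$$b(\vartheta)=\Sigma_0^{-1}(y_0-A\Sigma\upsilon)+\vartheta h\qquad(0\le\vartheta\le\Theta).$$
Along this segment, $\sqrt n\beta_j^M$ is affine in $\vartheta$, with slope tending to one. Let $\tilde{\mathcal J}$ be the set of $\vartheta\in[0,\Theta]$ whose target is covered. Then $|\tilde{\mathcal J}|\le\min\{\Theta,(1+o(1))\sqrt n|\mathcal J_n|\}$.

Let $p_\vartheta$ be the density of the data given $\mathcal E_n$, and put $\bar p=\int_0^\Theta p_\vartheta\,d\vartheta$. Pointwise,
$$\int_{\tilde{\mathcal J}}p_\vartheta\,d\vartheta\le\omega\bar p\,|\tilde{\mathcal J}|+\int_0^\Theta(p_\vartheta-\omega\bar p)_+\,d\vartheta.$$
Integrate over the data and apply Fatou's lemma to both sides. This gives
$$(1-\alpha)\Theta\le\omega\Theta\mathcal L+\limsup_n\mathcal T_n,\qquad\mathcal T_n=\int_0^\Theta\Bigl\{\int(p_\vartheta-\omega\bar p)_+\Bigr\}d\vartheta.\tag{19}$$
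The boundary of $\mathcal C$ is a null set, the limiting probabilities of $\mathcal E_n$ are positive, and the likelihood ratios are uniformly integrable. Hence $\mathcal T_n$ converges to the same functional for the limiting normal model, conditioned on $Q\in\mathcal C$.

In that model, write $h'N=h'\Sigma_0\Sigma^{-1}Q+\xi$. The variable $\xi$ is normal and independent of $Q$, with variance
$$\iota=h'(\Sigma_0-\Sigma_0\Sigma^{-1}\Sigma_0)h.$$
The ratio $p_\vartheta/p_0$ is the product of the normalized versions of $e^{\vartheta\xi}$ and $\exp\{\vartheta h'\Sigma_0\Sigma^{-1}(Q-y_0)\}$. At $\vartheta=0$, the conditional density of $Q$ on $\mathcal C$ is proportional to
$$\exp\{-A\upsilon'(y-y_0)-(y-y_0)'\Sigma^{-1}(y-y_0)/2\}.$$
As $A\to\infty$, this law concentrates at $y_0$, with exponential tails on the scale $1/A$. The factor involving $Q$ therefore tends to one in $L^1$, uniformly in $\vartheta$. Since the functional in (19) is Lipschitz in $L^1$, it converges to its value for the model in which only $\xi$ is observed.

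If $Dh=0$, then $\iota=0$ and all the limiting densities coincide. Taking $\omega=1/\Theta$ in (19) gives $\mathcal L\ge(1-\alpha)\Theta$ for every $\Theta$, so $\mathcal L=\infty$.

If $D$ is nonsingular, then $\iota=h'(\Sigma_0^{-1}+D^{-1})^{-1}h$. Its minimum subject to $a'\Sigma_0h=1$ is $1/\nu_*^2$. For the minimizing $h$, observing $\xi$ is equivalent to observing $\mathrm N(\vartheta,\nu_*^2)$.

Let $\varphi_*$ be the $\mathrm N(0,\nu_*^2)$ density, take $\omega=\varphi_*(q\nu_*)$, and let $\Theta\to\infty$. Then $\bar p\to1$ away from the ends of $[0,\Theta]$. So the limiting functional, divided by $\Theta$, tends to
$$\int(\varphi_*-\omega)_+=1-\alpha-2\omega q\nu_*.$$
Thus (19) gives $\mathcal L\ge2q\nu_*$.

Finally, Theorem 1 shows that (4), with $z_i=x_i$ and $g_i^{(h)}=f(x_i)$, satisfies (18) and attains this value. Indeed, under each $\mathbb P_b$ we have $\rho=O(n^{-1/2})$, $L=O(1)$ and $\nu_a\to\nu_*$. This proves the last theorem.

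**Theorem 3.** *In the setting of this subsection, suppose that the intervals $\mathcal J_n$ satisfy (18).*

*(a) If $D$ is nonsingular, then $\mathcal L\ge2q\nu_*$, with $\nu_*$ given by (17), and this bound is attained.*

*(b) If $Dh=0$ and $a'\Sigma_0h\ne0$ for some $h$, then $\mathcal L=\infty$.*

The vectors $a$ of the full model span $\mathbb R^p$. Hence, whenever $D$ is singular, some coefficient has no such interval of worst-case length $O(n^{-1/2})$.

For a scalar normal mean with added noise, Kivaranovic and Leeb (2020) found the analogue of $2q\nu_*$ as a tight upper bound on the length of one particular interval. Theorem 3 is a lower bound for all intervals, including the sign-conditional truncated normal ones wherever they are valid.

## 5. Conclusion

With known propensity scores, the covariate imbalance carries information about the bias that selection creates. Under (C1)–(C4), and for a linear effect, removing this imbalance by exponential weights gives root-$n$ Wald intervals after the unmodified inverse-probability-weighted Lasso. They are valid for growing $p$ and for very rare selections. For fixed $p$, the method extends to bounded measurable mean functions with nonsingular $D$, and its limiting length matches the lower bound of Theorem 3.

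Several restrictions remain. We have not treated estimated propensity scores, discrete outcomes, contrasts with zero weights, or $p\ge\sqrt n$. For a nonlinear effect, the guarantee on a rare event is informative only when $\rho\sqrt{p+L}$ is small. Our optimality statement concerns the worst case, and a truncated normal interval can be shorter when the selection is almost certain. We have also not studied the finite-sample behaviour numerically.
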